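# Uncomputable Gaussian constraints for a single maximal ancestral graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the canonical Bayesian network of an ancestral graph when its hidden variables and mechanisms are unrestricted. We construct one fixed maximal ancestral graph for which no algorithm approximates, to requested accuracy, the total variation distance from a Gaussian distribution with rational covariance matrix to this model. For binary observed variables the corresponding distance is computable for every graph. The proof identifies the synchronous quantum correlations with a limiting section of the Gaussian distributions in the closure of the model. We also give a graphical condition under which that closure contains only those Gaussian distributions that linear equations with Gaussian hidden variables generate.

Running title: Uncomputable Gaussian constraints

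Key words: ancestral graph, Bayesian network, computability, hidden variables, quantum correlations

## 1 Introduction

An ancestral graph records the conditional independences that remain when some variables of a Bayesian network are hidden (Richardson & Spirtes, 2002). Its canonical directed acyclic graph (DAG) explains each bi-directed edge by a hidden common parent, and this explanation may impose further constraints. Drton & Garcia (n.d.) compared these constraints for a graph with four vertices. They found none when all variables are Gaussian, and cubic equations when all variables are binary.

Their comparison changes the hidden variables along with the observed ones. We ask what happens if only the observed distribution is taken to be Gaussian or binary, and the hidden variables are arbitrary. Fox *et al.* (2015) also raise the question of what non-Gaussian hidden variables add to Gaussian mixed graph models.

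The binary case is understood in principle. The model is semialgebraic (Geiger & Meek, 1998; Rosset *et al.*, 2018), and a convergent hierarchy of tests detects every distribution outside it (Navascués & Wolfe, 2020). In the Gaussian case, the semidefinite constraints of Kela *et al.* (2020) give the answer when there are no directed edges between observed variables. With directed edges, nonlinear mechanisms can produce unexpected dependences (Evans, 2021).

We first extend the semidefinite description to all ancestral graphs without a configuration that we call a crossed pair (Section 2). We then construct maximal ancestral graphs whose Gaussian constraints encode exactly the set of synchronous quantum correlations (Section 3). Our main result, Theorem 10, is that for one of these graphs the rational covariance matrices at positive distance from the hidden variable model are not recursively enumerable (Section 4). Thus the distance cannot be computed, and no effective hierarchy of constraints excludes all these matrices.

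The source of uncomputability is the theorem MIP\* = RE of Ji *et al.* (2020), which uses games of unbounded size. For correlations of fixed size, Fu *et al.* (2021) proved that exact membership is undecidable, a statement that does not exclude approximation. To obtain both a fixed graph and a statement about approximation, we encode an arbitrary game in the coefficients of one fixed system of operator equations.

## 2 Canonical Bayesian networks with unrestricted hidden variables

Our graphs have directed and bi-directed edges, and each vertex counts as its own ancestor. The endpoints of a bi-directed edge are *spouses*. A graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. It is *maximal* if any two non-adjacent vertices are m-separated by some set.

Given an ancestral graph $G$, attach a hidden variable to the two endpoints of each bi-directed edge, and a noise variable to each vertex. These *sources* are independent and take values in standard Borel spaces. Let $\mathcal S_v$ be the family of sources attached to $v$. The *canonical hidden variable model* $\mathbb D(G)$ consists of the laws of the real random vectors defined by

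$$X_v=f_v(X_{\mathrm{pa}(v)},\mathcal S_v)$$

with measurable $f_v$. For a positive definite matrix $\Sigma$, put

$$d_G(\Sigma)=\inf_{Q\in\mathbb D(G)}\mathrm{TV}\big(Q,\mathcal N(0,\Sigma)\big),$$

where TV is total variation distance.

### 2.1 Binary observed variables

We recall the argument of Rosset *et al.* (2018).

**Proposition 1.** *The binary distributions in $\mathbb D(G)$ form a compact semialgebraic set. The distance to this set from a rational probability vector is computable.*

*Proof.* With $n$ observed variables, the vector of probabilities lies in a space of dimension $2^n-1$ and is linear in the law of each source. By Carathéodory's theorem, the sources can be replaced one at a time by variables with at most $2^n$ states. The set is thus an explicit finite union of polynomial images of products of simplices. Quantifier elimination gives the claims. □

### 2.2 Gaussian observed variables

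The following lemma lets us use second moments in total variation limits.

**Lemma 2.** *Under laws $P_n$, let $(Z_i)$ be a centered Gaussian vector whose covariance matrix tends to $\Gamma$, and let each $Z_i$ be independent of a random element $Y_i$. Suppose $\varepsilon_n=\mathrm{TV}(Q_n,P_n)\to0$. Then there are truncations $\tilde Z_i$ of $Z_i$ such that, under $Q_n$, we have $E\tilde Z_i\tilde Z_j\to\Gamma_{ij}$ and $\|E(\tilde Z_i\mid Y_i)\|_2\to0$.*

*Proof.* Clip $Z_i$ to $[-R_n,R_n]$, where $R_n\to\infty$ and $R_n^2\varepsilon_n\to0$. The second moments tend to $\Gamma$ under $P_n$, and they change by at most $2R_n^2\varepsilon_n$ under $Q_n$. Choose a version $g(Y_i)=E_{Q_n}(\tilde Z_i\mid Y_i)$ with $|g|\le R_n$. Since $E_{P_n}\tilde Z_ig=0$, we get $E_{Q_n}g^2=E_{Q_n}\tilde Z_ig\le2R_n^2\varepsilon_n$. □

Two vertices form a *crossed pair* if each has a spouse that is a proper ancestor of the other. Bi-directed graphs, multivariate regression chain graphs and the graphs of Drton & Garcia have no crossed pair.

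**Theorem 3.** *Let $G$ be an ancestral graph without crossed pairs, and let $\Sigma>0$. Let $\Omega$ be the covariance matrix, under $\mathcal N(0,\Sigma)$, of the residuals from regressing each variable on its parents. The following are equivalent:*

1. *$d_G(\Sigma)=0$;*
2. *$\Omega$ is a sum of positive semidefinite matrices, each supported on one vertex or on two spouses;*
3. *$\mathcal N(0,\Sigma)$ arises from linear functions $f_v$ and scalar Gaussian sources, some of which may have variance zero.*

*Proof.* A positive semidefinite $2\times2$ matrix is the sum of a matrix $\lambda\lambda^t$ and a nonnegative diagonal matrix. Hence 2 implies 3, and clearly 3 implies 1.

Assume 1, and take $Q_n\in\mathbb D(G)$ tending to $\mathcal N(0,\Sigma)$. Let $\xi_v$ be the truncated linear residual from Lemma 2, and put $r_v=\xi_v-E_{Q_n}(\xi_v\mid X_{\mathrm{pa}(v)})$. The Gram matrix of the $r_v$ tends to $\Omega$. The cone in 2 is closed, so it suffices to show that it contains this Gram matrix.

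Take the orthogonal Hoeffding decomposition $r_v=\sum_Sr_v^S$ over sets $S$ of sources. As $G$ is ancestral, no source in $\mathcal S_v$ is attached to a proper ancestor of $v$. Integrating $r_v$ over $\mathcal S_v$ therefore gives zero. So if $r_v^S\ne0$, then $S$ meets $\mathcal S_v$, and every source in $S$ is attached to an ancestor of $v$.

Suppose $r_u^S\neq0$ and $r_v^S\ne0$ with $u\ne v$. If $u$ were an ancestor of $v$, a source in $S\cap\mathcal S_v$ would be attached to a proper ancestor of $v$. Hence neither vertex is an ancestor of the other. It follows that $S$ contains the sources of edges $u\leftrightarrow w$ and $v\leftrightarrow w'$, where $w$ is an ancestor of $v$ and $w'$ is an ancestor of $u$. The pair is not crossed, so one of these edges is $u\leftrightarrow v$.

If a third vertex $z$ had $r_z^S\ne0$, this edge would make $u$ or $v$ an ancestor of $z$, which we have excluded. Thus each $S$ contributes a positive semidefinite matrix with the required support. □

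## 3 Quantum correlations as non-independence constraints

Write $\tau$ for the normalized trace. Let $\mathcal T_k$ be the closure of the set of matrices $T=(\tau(P_xP_y))_{x,y\le k}$, where $P_1,\dots,P_k$ are orthogonal projections on some $\mathbb R^D$. Direct sums show that $\mathcal T_k$ is convex. Complex projections give the same set, since they can be regarded as real projections in twice the dimension.

For symmetric $T$, define the symmetric matrix $\Gamma(T)$, indexed by $\{1,\dots,k\}\times\{0,1\}$, by

$$\Gamma_{x0,y0}=T_{xy},\qquad \Gamma_{x0,y1}=T_{xx}-T_{xy},\qquad \Gamma_{x1,y1}=1-T_{xx}-T_{yy}+T_{xy}.$$

If $T$ comes from projections, then $\Gamma_{xs,yt}=\tau(P_x^sP_y^t)$, where $P_x^0=P_x$ and $P_x^1=I-P_x$. For every $T$,

$$\Gamma_{x0,x1}=0,\qquad \sum_{s,t}\Gamma_{xs,yt}=1. \tag{1}$$

Let $\mathcal C_k$ be the closure of the set of arrays $\langle\psi,(A_x^s\otimes B_y^t)\psi\rangle$. Here $\psi$ is a unit vector in a tensor product of two Hilbert spaces, and $(A_x^0,A_x^1)$ and $(B_y^0,B_y^1)$ are pairs of complementary projections. This set of *quantum correlations* is convex, and restricting to finite-dimensional spaces does not change it (Scholz & Werner, 2008).

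An array is *synchronous* if it vanishes whenever $x=y$ and $s\neq t$. By Kim *et al.* (2018, Thm. 3.6), the synchronous members of $\mathcal C_k$ are the limits of arrays $\tau(P_x^sP_y^t)$. In particular,

$$\Gamma(T)\in\mathcal C_k\quad\Longrightarrow\quad T\in\mathcal T_k. \tag{2}$$

### 3.1 The graphs

Fix $k\ge3$. The *core vertices* are $M_x^s,W_x^s,U_x^s$ for $1\le x\le k$ and $s\in\{0,1\}$, with edges

$$M_x^s\to W_x^s,\qquad M_x^s\to U_x^s,\qquad W_x^s\to U_x^{1-s}.$$

We use the same symbols for the random variables. Define the *groups*

$$F_0=\{M_x^s:\text{all }x,s\},\qquad F_x^s=\{W_x^s,U_x^s\}\cup\{M_y^s:y\ne x\}.$$

No member of a group is a proper ancestor of another member.

For each group $F$ and each $v\in F$, add an observed *helper* $Y_{F,v}$, the edge $Y_{F,v}\leftrightarrow v$, and the edges $Y_{F,v}\to v'$ for $v'\in F\setminus\{v\}$. Join the helpers of each group by a bi-directed path. Helpers have no parents, and the resulting graph $G_k^\circ$ is ancestral.

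An *inducing path* is a path whose interior vertices are all colliders and ancestors of an endpoint. Adding a bi-directed edge between every two non-adjacent vertices joined by such a path gives a maximal ancestral graph (Richardson & Spirtes, 2002, Thms. 4.2 and 5.1). Let $G_k$ be the graph so obtained from $G_k^\circ$. It has $2k^2+10k$ vertices.

**Lemma 4.** *Each added edge joins one of the following:*

*(i) two members of a group;*

*(ii) two vertices of type $W$ or $U$ with the same superscript;*

*(iii) $U_x^0$ and $U_y^1$ with $x\ne y$.*

*Moreover, $U_x^s\leftrightarrow U_y^t$ in $G_k$ whenever $x\neq y$.*

*Proof.* Consider an inducing path between non-adjacent vertices $v,v'$, and let $c,c'$ be their neighbors on it. The arrowhead at $c$ prevents $c$ from being an ancestor of $v$. So $c$ is an ancestor of $v'$, and likewise $c'$ is an ancestor of $v$. An edge $v\to c$ would then make $c'$ an ancestor of $v'$. By symmetry the whole path is bi-directed.

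Both endpoints have proper ancestors, so they are core vertices. Thus $c=Y_{F,v}$ and $c'=Y_{F',v'}$, where $F$ contains an ancestor of $v'$ and $F'$ contains an ancestor of $v$. A vertex of type $M$ is its own only core ancestor, so an endpoint of that type gives (i).

Otherwise $F=F_x^s$ and $F'=F_y^t$. If $s=t$ we have (ii). If $s\ne t$, each endpoint has a core ancestor with the opposite superscript, so both are of type $U$.

Suppose that $x=y$ in this last case. All core vertices on the path then have subscript $x$. Of these, only $W_x^0$ and $U_x^0$ lie in $F_x^0$, and they lie in no other group. Starting from $U_x^0$, the path cannot leave these two vertices and the helpers of $F_x^0$. It therefore cannot reach $U_x^1$, which proves (iii).

For the last claim, follow the bi-directed helper paths from $U_x^s$ to $M_y^s$, then to $M_x^t$, then to $U_y^t$. Every interior vertex is an ancestor of $U_x^s$ or $U_y^t$. □

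Write $I\oplus\Gamma$ for the block diagonal matrix with block $\Gamma$ on the vertices $U_x^s$ and the identity on all other vertices. For $\Gamma(T)\ge0$ and $\delta>0$, put

$$\Sigma(T,\delta)=I\oplus\big(\Gamma(T)+\delta I\big).$$

By (1) and Lemma 4, the nonzero off-diagonal entries of this matrix lie on bi-directed edges. Hence it belongs to the Gaussian ancestral graph model of $G_k$ (Richardson & Spirtes, 2002, §8). The constraints in the next theorem are therefore not of independence type.

**Theorem 5.** *For $k\geq3$ and a symmetric $k\times k$ matrix $T$, the following are equivalent:*

1. *$T\in\mathcal T_k$;*
2. *$\Gamma(T)\ge0$ and $d_{G_k}(\Sigma(T,\delta))=0$ for every $\delta>0$;*
3. *there are positive definite matrices $\Gamma_n\to\Gamma(T)$ with $d_{G_k}(I\oplus\Gamma_n)\to0$.*

That 2 implies 3 is immediate. The next two subsections prove the other implications.

### 3.2 From projections to hidden variables

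*Proof that 1 implies 2.* An atomless variable in a standard Borel space can be recoded as a standard normal variable, invertibly outside a null set. We may therefore give the helpers and the vertices $M,W$ values in other spaces. What we need is that they are atomless, mutually independent, and independent of the vector $U$.

*Step 1: a common source for each group.* We use additive masking, in the manner of Evans (2021). Let $\mathbb T=\mathbb R/\mathbb Z$, and let $A$ be the quotient of $\mathbb T^F$ by its diagonal. Put a uniform $Z_v\in\mathbb T$ on the edge $Y_{F,v}\leftrightarrow v$, and a uniform element of $A$ on each edge of the helper path.

Let $Y_{F,v}\in A$ be the class of the vector with $Z_v$ in coordinate $v$ and zeros elsewhere, plus the next path variable, minus the previous one. A missing path variable counts as zero.

Given $Z=(Z_v)$, the helpers are uniform subject to their sum being the class of $Z$. Hence they are independent and uniform, and given the helpers, $Z$ is uniform on a coset of the diagonal.

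Let $\tilde Y_v\in\mathbb T^F$ be the representative of $Y_{F,v}$ whose coordinate $v$ is zero. Then $Z-\sum_v\tilde Y_v$ is diagonal. Its common entry is uniform and independent of the helpers. Each $w\in F$ can compute this entry from its parents and sources, as $Z_w-\sum_{v\ne w}\tilde Y_v(w)$.

We may thus assume that each group has its own arbitrary common source, independent of all helpers.

*Step 2: the core variables.* First let $T$ come from projections on $\mathbb R^D$ with $r_x^s=\operatorname{rank}P_x^s\ge2$ for all $x,s$. The source of $F_x^s$ is a Haar distributed matrix $K_x^s\in O(D)$. The source of $F_0$ consists of Haar matrices $L_x^s,R_x^s\in O(D)$, and of matrices $g_x$ that are Haar distributed on the subgroup commuting with $P_x$. All these matrices are independent. With a fixed unit vector $e_1$, put

$$h_x^s=L_x^sK_x^sR_x^s,\qquad a^s=h_1^s\cdots h_k^se_1 .$$

This randomization of a product follows an idea of Kilian (1988). The vectors $a^0,a^1$ are independent and uniform on the sphere. Define

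$$M_x^s=\big(g_xh_1^s\cdots h_{x-1}^sL_x^s,\;\;R_x^sh_{x+1}^s\cdots h_k^se_1\big).$$

This uses only sources of groups containing $M_x^s$. Inserting $K_x^s$ between the two components gives $g_xa^s$, so this vector is available to $W_x^s$ and $U_x^s$. Set

$$W_x^s=\frac{P_x^{1-s}g_xa^s}{|P_x^{1-s}g_xa^s|},\qquad U_x^s=\sqrt{r_x^s}\,\langle g_xa^s,W_x^{1-s}\rangle+\sqrt\delta\,N_x^s,$$

with independent standard normal noise $N_x^s$. Since $g_x$ commutes with $P_x$,

$$U_x^s=\frac{\sqrt{r_x^s}}{|P_x^sa^{1-s}|}\,\langle a^0,P_x^sa^1\rangle+\sqrt\delta\,N_x^s. \tag{3}$$

The matrices $L,R,h,g$ are jointly independent. Given all $h$ and $g$, the matrices $L,R$ make the $M_x^s$ independent and uniform on the product of $O(D)$ and the sphere. Given all $h$, the matrices $g_x$ make the $W_x^s$ independent and uniform on the unit spheres of their subspaces. This is because $g_x$ acts by independent Haar matrices on the range and kernel of $P_x$. Finally, (3) involves only the $h$ and the noise. The required independences therefore hold exactly.

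*Step 3: the limit.* Replace $P_x$ by $P_x\otimes I_m$ and let $m\to\infty$, writing $D$ for the growing dimension. In probability,

$$|P_x^sa^t|^2\to\tau(P_x^s),\qquad \langle P_x^sa^1,P_y^ta^1\rangle\to\Gamma(T)_{xs,yt}.$$

Write $a^0$ as a standard Gaussian vector divided by its length, and condition on $a^1$. This shows that the first terms in (3) converge jointly in law to $\mathcal N(0,\Gamma(T))$. After the noise is added, the densities converge pointwise. By Scheffé's lemma the laws converge in total variation.

Matrices $T$ satisfying the rank condition are dense in $\mathcal T_k$, as one sees by adding small diagonal blocks to large projections. Continuity of $d_{G_k}$ completes the proof. □

### 3.3 From hidden variables to projections

*Proof that 3 implies 1.* Take $Q_n\in\mathbb D(G_k)$ at distance $\varepsilon_n\to0$ from $\mathcal N(0,I\oplus\Gamma_n)$.

*Step 1: removing the helpers.* Under the Gaussian law, the helpers are independent of the core. Hence the conditional law of the core under $Q_n$, given the helpers, has average distance at most $2\varepsilon_n$ from the Gaussian core law. Fix helper values for which the distance is at most $2\varepsilon_n$.

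The helpers of different groups are functions of disjoint families of sources, so these families remain independent after conditioning. Regard each family as one source attached to its group, and merge into these the sources of added edges of type (i).

By Lemma 4, the core is now generated from independent sources of three kinds:

- the source $C$ of $F_0$;
- for $s=0,1$, the sources of *side $s$*, attached only to vertices with superscript $s$;
- one *cross source* for each pair $U_x^0,U_y^1$ with $x\ne y$.

No source attached to $M_x^s$ is attached to $W_x^s$ or $U_x^s$.

Let $\mathcal G$ be generated by all variables $M$ and $W$. Lemma 2 gives truncations $V_x^s$ of $U_x^s$ such that, in the $L^2$ space of the sources,

$$\langle V_x^s,V_y^t\rangle\to\Gamma(T)_{xs,yt},\qquad \|E(V_x^s\mid\mathcal G)\|\to0. \tag{4}$$

We suppress the index $n$. By (1), the vectors $V_x^0+V_x^1$ have norms tending to one and mutual distances tending to zero.

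*Step 2: removing the cross sources.* Let $\bar V_x^s$ be the integral of $V_x^s$ over the cross sources. Put $\Delta_x^s=V_x^s-\bar V_x^s$ and $\Delta_x=\Delta_x^0+\Delta_x^1$.

Two of the $\Delta_x^s$ are orthogonal if their vertices share no cross source. This holds if they have equal superscripts or equal subscripts. Hence $\|\sum_x\Delta_x\|^2\le2\sum_x\|\Delta_x\|^2$, and

$$\sum_{x<y}\|\Delta_x-\Delta_y\|^2=k\sum_x\|\Delta_x\|^2-\Big\|\sum_x\Delta_x\Big\|^2\ge(k-2)\sum_{x,s}\|\Delta_x^s\|^2.$$

The left side tends to zero, since $\Delta_x-\Delta_y$ is an orthogonal projection of $V_x^0+V_x^1-V_y^0-V_y^1$. As $k\ge3$, it follows that (4) also holds for the $\bar V_x^s$. We now discard the cross sources.

*Step 3: the projections.* Let $\mathcal K_x^s$ be the family of sources attached to $W_x^s$ or $U_x^s$. Let $\Pi_x^s$ be conditional expectation given $W_x^s$ and all sources outside $\mathcal K_x^s$. The function $\bar V_x^{1-s}$ depends on $\mathcal K_x^s$ only through $W_x^s$, so

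$$\Pi_x^s\bar V_x^{1-s}=\bar V_x^{1-s}. \tag{5}$$

The sources outside $\mathcal K_x^s$ determine $M_x^s$ and $W_x^{1-s}$, while $W_x^s$ is a function of $M_x^s$ and $\mathcal K_x^s$. The conditional law of $\mathcal K_x^s$ that defines $\Pi_x^s$ therefore depends only on $(M_x^s,W_x^s)$.

Now $\bar V_x^s$ is a function of $\mathcal K_x^s$, $M_x^s$ and $W_x^{1-s}$. So $\Pi_x^s\bar V_x^s$ is $\mathcal G$-measurable, and

$$\|\Pi_x^s\bar V_x^s\|^2=\langle E(\bar V_x^s\mid\mathcal G),\Pi_x^s\bar V_x^s\rangle .$$

By (4) and the Cauchy–Schwarz inequality,

$$\|\Pi_x^s\bar V_x^s\|\to0. \tag{6}$$

Let $\psi$ be the normalization of $\bar V_1^0+\bar V_1^1$, and put

$$A_x^0=I-\Pi_x^0,\quad A_x^1=\Pi_x^0,\qquad B_x^0=\Pi_x^1,\quad B_x^1=I-\Pi_x^1.$$

Since $\psi-\bar V_x^0-\bar V_x^1\to0$ for every $x$, (5) and (6) show that both $A_x^s\psi$ and $B_x^s\psi$ equal $\bar V_x^s+o(1)$. Thus

$$\langle\psi,A_x^sB_y^t\psi\rangle\to\Gamma(T)_{xs,yt}. \tag{7}$$

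For a fixed value of $C$, the $L^2$ space is the tensor product of the spaces of the two sides. The operator $\Pi_x^s$ acts as a projection on the factor for side $s$, and as the identity on the other factor.

The left side of (7) is consequently a mixture of members of $\mathcal C_k$, with the law of $C$ reweighted by $E(\psi^2\mid C)$. As $\mathcal C_k$ is closed and convex, $\Gamma(T)\in\mathcal C_k$. Now apply (2). □

**Example 6.** For the graph $G_4$, which has 72 vertices, the set $\{\Sigma:d_{G_4}(\Sigma)=0\}$ is not semialgebraic. Otherwise Theorem 5 would make $\mathcal T_4$ semialgebraic, and with it the set of $\alpha<2$ for which some $T\in\mathcal T_4$ has $\sum_xT_{xx}=\alpha$ and $\sum_{x,y}T_{xy}=\alpha^2$.

These equations say that four projections, in a tracial ultraproduct of matrix algebras, sum to $\alpha I$. By Kruglyak *et al.* (2002), four Hilbert space projections can sum to $\alpha I$ with $\alpha<2$ exactly when $\alpha=2-2/m$ for a positive integer $m$, and each such value is attained by matrices. This infinite discrete set is not semialgebraic. Dykema *et al.* (2019) use sums of projections in a similar way. □

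## 4 Uncomputability for a fixed graph

Call a von Neumann algebra with a faithful normal tracial state $\tau$ *embeddable* if it embeds, preserving the trace, in a tracial ultraproduct of matrix algebras. We use the standard facts that this class is closed under subalgebras, corners with normalized trace, matrix amplifications, finite direct sums and complex conjugation. Finite partitions of unity by projections lift from the ultraproduct to the matrix algebras. In particular, $\mathcal T_k$ is the set of matrices $(\tau(p_xp_y))$ formed from projections in embeddable algebras.

In a two-player game, a pair of questions is drawn from a finite set. Each player receives one question and gives one of finitely many answers, and certain combinations lose.

**Theorem 7** (Ji *et al.*, 2020). *From a Turing machine one can compute a game with the following properties. If the machine halts, there are matrix projections $p_{q,a}$ with $\sum_ap_{q,a}=I$ for each question $q$, such that $p_{q,a}p_{q',a'}=0$ for all losing combinations whose questions have positive probability. If it does not halt, every finite-dimensional quantum strategy wins with probability at most $1/2$.*

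The first assertion is the tracial form of their perfect consistent strategy; see Paulsen *et al.* (2016, Thm. 5.5).

We pass to the graph of the game, as in Mančinska *et al.* (2016). Number the question–answer pairs $0,\dots,n-1$. Let $\mathcal E$ consist of the losing combinations above and the pairs of distinct answers to one question. We may assume $\mathcal E\neq\emptyset$. Let $\rho n$ be the number of questions. Then the machine halts if and only if some embeddable algebra contains projections with

$$p_ip_j=0\quad\text{for }(i,j)\in\mathcal E,\qquad \frac1n\sum_{i=0}^{n-1}\tau(p_i)=\rho. \tag{8}$$

Indeed, (8) forces the projections of each question to sum to one. Lifting them to matrices and using maximally entangled states gives strategies whose winning probabilities tend to one.

### 4.1 A fixed system of operator equations

Put $N=n(n+1)$ and $\omega=\exp(2\pi\mathrm i/N)$. For $0\le i<n$ and $0\le j\le n$, let

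$$m(i,j)=i(n+1)-jn\pmod N.$$

This number is congruent to $i$ modulo $n$ and to $j$ modulo $n+1$, so $m$ is a bijection onto $\mathbb Z_N$. Define

$$J=\{m(i,j):(i,j)\in\mathcal E\},\qquad J'=\{m(i,i):0\le i<n\}.$$

Both are nonempty proper subsets of $\mathbb Z_N$. We store $J$ in the single number

$$\zeta=\exp(2\pi\mathrm i\theta),\qquad \theta=\sum_{m\ge0}\mathbf 1\{m\bmod N\in J\}\,2^{-m-1}.$$

The number $\theta$ is rational and $\zeta^{2^N}=\zeta$. The imaginary part of $\zeta^{2^m}$ is negative for $m\in J$ and positive otherwise. Define $\zeta'$ from $J'$ in the same way.

Consider the following equations in unitaries $u,v,w,z,z'$, projections $e,a,b$, and self-adjoint contractions $h,h'$:

$$
\begin{gathered}
vw=wv,\quad uv=\omega vu,\quad uw=\omega^nwu,\quad ue=e,\quad \tau(e)=1/N,\\
ze=\zeta e,\quad zv=vz^2,\qquad z'e=\zeta'e,\quad z'v=vz'^2,\\
au=ua,\quad bu=ub,\quad aw=wa,\quad bvw=vwb,\quad\tau(a)=\rho,\\
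ba(\operatorname{Im}z)ab=h^2,\qquad (a-b)(\operatorname{Im}z')(a-b)=h'^2.
\end{gathered}\tag{9}
$$

Only the scalar coefficients depend on the Turing machine.

**Lemma 8.** *System (9) has a solution in an embeddable algebra if and only if (8) does.*

*Proof.* Suppose (8) holds, and put $p_n=0$. Work with $N\times N$ matrices over the algebra. Let $v$ be the cyclic shift $m\mapsto m+1$, let $w=v^n$, and let $e$ project onto coordinate zero. Let $u,z,z',a,b$ be diagonal, with respective entries

$$\omega^m,\quad \zeta^{2^m},\quad \zeta'^{2^m},\quad p_{m\bmod n},\quad p_{m\bmod(n+1)}.$$

The first three lines of (9) hold. Since $ab$ vanishes on $J$ and $a-b$ vanishes on $J'$, the left sides in the last line are positive contractions. Take $h,h'$ to be their square roots.

Conversely, suppose (9) holds. For $0\le m<N$, the projection $e_m=v^mev^{-m}$ has trace $1/N$ and satisfies $ue_m=\omega^me_m$. So the $e_m$ are orthogonal, sum to one, and are the spectral projections of $u$. In particular they commute with $a$ and $b$.

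From $zv^m=v^mz^{2^m}$ we get $z=\sum_m\zeta^{2^m}e_m$, and similarly for $z'$. Compress the last line of (9) by $e_m$. Its right sides are positive, so

$$abe_m=0\quad(m\in J),\qquad (a-b)e_m=0\quad(m\in J'). \tag{10}$$

Let $s_{ij}=(vw)^iw^{-j}$. The projection $s_{ij}es_{ij}^*$ has trace $1/N$, and $u$ acts on it as $\omega^{m(i,j)}$. It therefore equals $e_{m(i,j)}$. By the commutation relations,

$$p_i=es_{ij}^*as_{ij}e\qquad\text{and}\qquad q_j=es_{ij}^*bs_{ij}e$$

are projections that depend only on $i$ and only on $j$, respectively.

By (10), $p_iq_j=0$ for $(i,j)\in\mathcal E$, and $p_i=q_i$ for $i<n$. Moreover, $\rho=\tau(a)=(n+1)\sum_i\tau(p_i)$. Thus (8) holds in the corner cut out by $e$, whose normalized trace is $N\tau$. □

### 4.2 Reduction to second moments

**Proposition 9.** *There is an integer $k\geq 3$ with the following property. From a Turing machine one can compute finitely many affine equations, with real algebraic coefficients, that have a solution in $\mathcal T_k$ if and only if the machine halts.*

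*Proof. Step 1: unitary unknowns.* Write each projection in (9) as $(1+y)/2$, with $y$ unitary and $y^2=1$. Write each self-adjoint contraction as $(y+y^*)/2$, with $y$ unitary.

Replace the scalar $\mathrm i$ by a unitary unknown $\iota$ that commutes with all other unknowns and satisfies $\iota^2+1=0$. This does not affect solvability. Indeed, the algebra generated by a solution splits into summands on which $\iota=\mathrm i$ and $\iota=-\mathrm i$, and the second summand can be replaced by its complex conjugate.

Introduce a further unknown for every inverse and every partial product that occurs. We obtain a list of unitaries $y_0=1,y_1,\dots,y_r$, subject to three kinds of conditions:

- product relations $y_\alpha y_\beta=y_\gamma$, among which we include $y_0y_\alpha=y_\alpha$ and $y_\alpha y_0=y_\alpha$;
- real linear relations among the $y_\alpha$;
- prescribed values of certain $\operatorname{Re}\tau(y_\alpha)$.

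The number $r$ and the product relations do not depend on the machine.

*Step 2: projection unknowns.* We use a block matrix linearization of a kind familiar in operator theory. A *symmetry on* a projection $f$ is a difference $\pi^+-\pi^-$ of projections with $\pi^++\pi^-=f$. Being a symmetry on $f$ is thus expressed by linear relations with two new projection unknowns.

Take projections $f_1,\dots,f_4$ with sum one. An *$(i,j)$-link* is a symmetry $\ell$ on $f_i+f_j$ such that $\frac35(f_i-f_j)+\frac45\ell$ is also a symmetry on $f_i+f_j$. The second condition says that $\ell$ anticommutes with $f_i-f_j$. So the links are exactly the sums $c+c^*$, where $c$ is a partial isometry from $f_j$ onto $f_i$.

Introduce one link $\ell_{13}$, and links $\ell_{14}^\alpha,\ell_{23}^\alpha,\ell_{24}^\alpha$ for each $\alpha$. The links $\ell_{13},\ell_{14}^0,\ell_{23}^0$ generate a system of matrix units. They identify the algebra with the $4\times4$ matrices over a corner, in such a way that these three links have entry $1$. Every link $\ell_{ij}^\alpha$ then has a unitary entry $y_{ij}^\alpha$ in position $(i,j)$.

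For each product relation $y_\alpha y_\beta=y_\gamma$, require that

$$\tfrac15\big(3\ell_{13}+4\ell_{14}^\beta+4\ell_{23}^\alpha-3\ell_{24}^\gamma\big)$$

be a symmetry on $1$. This holds exactly when

$$\frac15\begin{pmatrix}3&4y_{14}^\beta\\4y_{23}^\alpha&-3y_{24}^\gamma\end{pmatrix}$$

is unitary, that is, when $y_{23}^\alpha y_{14}^\beta=y_{24}^\gamma$. The relations involving $y_0$ force the three entries with index $\alpha$ to agree. The remaining relations then give the required products.

Impose each real linear relation on the links $\ell_{24}^\alpha$. Impose the trace conditions through

$$\operatorname{Re}\tau(y_\alpha)=2\tau(\ell_{24}^\alpha\ell_{24}^0),$$

where the trace on the left is the normalized trace of the corner.

A solution of the new system gives a solution of Step 1 in a corner. A solution of Step 1 gives a solution of the new system in a $4\times4$ amplification. Both operations preserve embeddability.

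*Step 3: affine equations.* The new system has a fixed number $k$ of projection unknowns $\pi_1,\dots,\pi_k$. Its trace conditions are affine equations in $T=(\tau(\pi_x\pi_y))$. Every other condition has the form $c_0+\sum_xc_x\pi_x=0$ with real coefficients. Since the trace is faithful, this is equivalent to

$$c_0^2+2c_0\sum_xc_xT_{xx}+\sum_{x,y}c_xc_yT_{xy}=0.$$

All coefficients are computable algebraic numbers, because $\omega,\zeta,\zeta'$ are roots of unity. Lemma 8 completes the proof. □

### 4.3 The distance to the hidden variable model

**Theorem 10.** *There is a maximal ancestral graph $G$ for which the set of rational positive definite matrices $\Sigma$ with $d_G(\Sigma)>0$ is not recursively enumerable. Consequently, no algorithm decides whether $d_G(\Sigma)=0$, and no algorithm computes $d_G(\Sigma)$ within $\varepsilon$ from rational inputs $\Sigma$ and $\varepsilon>0$. These statements remain true when $\Sigma$ is restricted to the Gaussian ancestral graph model of $G$.*

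*Proof.* Take $G=G_k$, with $k$ from Proposition 9.

We first approximate points of $\mathcal T_k$ from inside by grid points. Let $T^\circ$ have diagonal entries $1/2$ and off-diagonal entries $1/4$, and put $\eta=1/(4k^2)$. Let $T$ be symmetric and entrywise within $\eta$ of $T^\circ$. The function

$$2^{-k}\Big(1+\sum_x(2T_{xx}-1)\sigma_x+\sum_{x<y}(4T_{xy}-2T_{xx}-2T_{yy}+1)\sigma_x\sigma_y\Big)$$

is then a probability distribution on $\{\pm1\}^k$. The indicators of the events $\sigma_x=1$ have second moment matrix $T$, so $T\in\mathcal T_k$.

Given $T^*\in\mathcal T_k$ and $m\ge1$, convexity shows that $\mathcal T_k$ contains the cube of radius $\eta/m$ about $(1-1/m)T^*+T^\circ/m$. Hence $\mathcal T_k$ contains a matrix with entries in $(\eta/m)\mathbb Z$ that is entrywise within $1/m$ of $T^*$.

Now fix a Turing machine, with equations $\lambda_j(T)=0$ from Proposition 9. Compute a positive integer $c$ that bounds the sum of the absolute coefficients of each $\lambda_j$. For each $m$, let $\mathcal L_m$ be the set of symmetric matrices $T$ with entries in $[0,1]\cap(\eta/m)\mathbb Z$ such that

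$$\Gamma(T)\ge0,\qquad |\lambda_j(T)|\le c/m\quad\text{for all }j.$$

This finite set is computable. We claim that the machine halts if and only if

$$\text{for every }m\text{ there is a }T\in\mathcal L_m\text{ with }d_G(\Sigma(T,1/m))=0. \tag{11}$$

If it halts, the equations have a solution $T^*\in\mathcal T_k$. The grid point found above lies in $\mathcal L_m\cap\mathcal T_k$, and Theorem 5 gives (11).

Conversely, suppose (11) holds, with matrices $T_m$. A subsequence converges to a solution $T$ of the equations. Along it, $\Gamma(T_m)+I/m\to\Gamma(T)$. Theorem 5 gives $T\in\mathcal T_k$, so the machine halts.

Suppose the rational matrices with $d_G(\Sigma)>0$ could be enumerated. We could then wait until, for some $m$, all the matrices $\Sigma(T,1/m)$ with $T\in\mathcal L_m$ had appeared. By (11), this happens exactly when the machine does not halt. The non-halting machines would be recursively enumerable, which is false.

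An algorithm deciding whether $d_G=0$, or approximating $d_G$, would provide such an enumeration. Finally, all matrices used in the proof belong to the ancestral graph model, as noted in Section 3.1. □

## 5 Conclusion

In the example of Drton & Garcia, the Gaussian hidden variable model is the simpler of the two. With unrestricted hidden variables, the comparison can go the other way. Binary margins are always semialgebraic. Gaussian margins have a semidefinite description when the graph has no crossed pair. But for one fixed maximal ancestral graph, even the distance from a Gaussian distribution to the model is uncomputable.

Theorems 5 and 10 concern total variation distance and closure, and we have not determined whether the limits in Section 3.2 are attained in the model. The graph in Theorem 10 is large, and we have not tried to minimize it. It also remains open which graphs with crossed pairs satisfy the conclusion of Theorem 3.

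## References

Drton, M. & Garcia, L. D. (n.d.). A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

Dykema, K., Paulsen, V. I. & Prakash, J. (2019). Non-closure of the set of quantum correlations via graphs. *Comm. Math. Phys.* **365**, 1125–1142.

Evans, R. J. (2021). Dependency in DAG models with hidden variables. `arXiv:2106.07523`.

Fox, C. J., Käufl, A. & Drton, M. (2015). On the causal interpretation of acyclic mixed graphs under multivariate normality. *Linear Algebra Appl.* **473**, 93–113.

Fu, H., Miller, C. A. & Slofstra, W. (2021). The membership problem for constant-sized quantum correlations is undecidable. `arXiv:2101.11087`.

Geiger, D. & Meek, C. (1998). Graphical models and exponential families. In *Proceedings of the 14th Conference on Uncertainty in Artificial Intelligence*, pp. 156–165.

Ji, Z., Natarajan, A., Vidick, T., Wright, J. & Yuen, H. (2020). MIP\* = RE. `arXiv:2001.04383`.

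Kela, A., von Prillwitz, K., Åberg, J., Chaves, R. & Gross, D. (2020). Semidefinite tests for latent causal structures. *IEEE Trans. Inform. Theory* **66**, 339–349.

Kilian, J. (1988). Founding cryptography on oblivious transfer. In *Proceedings of the 20th ACM Symposium on Theory of Computing*, pp. 20–31.

Kim, S.-J., Paulsen, V. & Schafhauser, C. (2018). A synchronous game for binary constraint systems. *J. Math. Phys.* **59**, 032201.

Kruglyak, S. A., Rabanovich, V. I. & Samoilenko, Yu. S. (2002). On sums of projections. *Funct. Anal. Appl.* **36**, 182–195.

Mančinska, L., Roberson, D. E. & Varvitsiotis, A. (2016). On deciding the existence of perfect entangled strategies for nonlocal games. *Chic. J. Theoret. Comput. Sci.*

Navascués, M. & Wolfe, E. (2020). The inflation technique completely solves the causal compatibility problem. *J. Causal Inference* **8**, 70–91.

Paulsen, V. I., Severini, S., Stahlke, D., Todorov, I. G. & Winter, A. (2016). Estimating quantum chromatic numbers. *J. Funct. Anal.* **270**, 2188–2222.

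Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

Rosset, D., Gisin, N. & Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* **18**, 910–926.

Scholz, V. B. & Werner, R. F. (2008). Tsirelson's problem. `arXiv:0812.4305`.
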